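# How Private Can a Sketch Be? The Exact Privacy–Distortion Trade-off for Matrix Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sketched Gaussian Mechanism on Matrix (SGMM) protects an $r\times r$ Gram matrix by releasing $b$ Gaussian sketch rows. Its privacy loss grows with $b$, while a spectral approximation needs $b>r$. We ask whether another sketch can be more private at the same accuracy.

We answer this for all mechanisms that commute with changes of basis, and our lower bounds cover every linear sketch. In each dimension we identify the exact privacy floor of this class, which is comparable to releasing $r/3$ Gaussian rows. As $r\to\infty$, we determine the optimal privacy curve for every bounded error spectrum. Approximation within a factor $e^{\pm L}$ costs the equivalent of $\frac r3(1+\pi^2/L^2)$ Gaussian rows, against $r\coth^2(L/2)$ for SGMM. The Gaussian sketch is therefore suboptimal at every distortion, by a factor between $12/\pi^2$ and $3$. Arbitrary mechanisms can save at most $r/3$ further rows.

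## 1 Introduction

A secret random sketch compresses a matrix and also helps to hide it (Blocki et al., 2012). SGMM (Anonymous) applies this idea to federated Low-Rank Adaptation (LoRA). Given a factor $\gamma\in\mathbb R^{m\times r}$, it releases $Y=R\gamma+\xi$, where $R$ is a Gaussian sketch with $b$ rows and $\xi$ is Gaussian noise of variance $\sigma_g^2$. The rows of $Y$ are independent draws from $\mathcal N(0,\Sigma/b)$, where $\Sigma=\gamma^\top\gamma+b\sigma_g^2I$. Privacy thus depends only on the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ for neighboring inputs. That paper calls their extreme values the upper and lower ratio sensitivities.

The Gaussian law makes this calculation easy, but there is no evident reason for it to be the best choice. The matrix $Y^\top Y$ estimates $\Sigma$ with a Marchenko–Pastur relative error, and other mechanisms produce other error spectra. We ask: *at a given distortion, how much privacy can be obtained from ratio sensitivity alone?*

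In this paper, we show that the answer is a function of the error spectrum. Suppose the logarithms of the relative error eigenvalues have limiting density $p$. Then the best privacy curve is that of a Gaussian sketch with

$$\frac r3\Big(1+4\pi^2\int p(x)^3\,dx\Big)$$

rows. An explicit attack gives the lower bound, and a mechanism built from one Gaussian matrix attains it. The first term does not vanish however much distortion we accept, and we describe this floor exactly for every $r$.

Earlier work gives sharp accounting for the Gaussian sketch itself (Lev et al., 2025), and rates for spectral covariance estimation that are optimal up to logarithms (Brown et al., 2023; Narayanan, 2023). To our knowledge, neither the optimal trade-off nor the suboptimality of the Gaussian sketch at every distortion was known.

Section 2 states the results. Section 3 applies them to clipped LoRA factors, Section 4 evaluates the formulas, and Section 5 concludes. Related work is in Appendix A and proofs are in Appendix B.

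## 2 Privacy Limits of Sketching on Matrix

Let $r\ge2$. A mechanism $\mathcal M$ is a randomized map from positive definite $r\times r$ matrices to positive definite $r\times r$ matrices. Its randomness is hidden from the observer. The *log-ratio* of a pair $(\Sigma,\Sigma')$ is $H=\ln(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$. We write $H^\circ=H-(\operatorname{tr}H/r)I$ for the traceless part.

**Definition 2.1 (Privacy profile).** For $\epsilon\ge0$, let

$$\delta_{\mathcal M}(\epsilon;H)=\sup\big[\mathbb P\{\mathcal M(\Sigma')\in E\}-e^\epsilon\,\mathbb P\{\mathcal M(\Sigma)\in E\}\big].$$

The supremum is over events $E$ and over pairs whose log-ratio has the eigenvalues of $H$. The profile of $\mu$-Gaussian differential privacy (Dong et al., 2022) is

$$\delta^{\rm G}_\mu(\epsilon)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),\qquad \delta_0^{\rm G}=0.$$

**Definition 2.2 (Equivariance).** $\mathcal M$ is *equivariant* if $\mathcal M(A\Sigma A^\top)$ has the law of $A\mathcal M(\Sigma)A^\top$ for all invertible $A$. Equivalently, $\mathcal M(\Sigma)=\Sigma^{1/2}W\Sigma^{1/2}$, where the law of $W$ is fixed and invariant under orthogonal conjugation.

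The sufficient statistic $Y^\top Y$ of SGMM is equivariant, with a Wishart matrix $W$. This symmetry is natural for LoRA, whose factors are defined only up to a change of basis in $\mathbb R^r$.

**Remark 2.1.** Lower bounds for equivariant mechanisms apply to every linear sketch. Let $R$ be any random $b\times m$ matrix that almost surely preserves the rank of each fixed $m\times r$ input. Let $U$ be a uniformly random $m\times r$ matrix with orthonormal columns. The Gram matrix of $RU\Sigma^{1/2}$ is an equivariant mechanism, with $W=U^\top R^\top RU$. Privacy and accuracy guarantees that hold for all inputs with given Gram matrices survive the averaging over $U$. □

### 2.1 Privacy with Unrestricted Distortion

**Definition 2.3 (Flag and graded sketch).** Let $y_1,\dots,y_r$ be the rows of SGMM with $b=r$. The *flag* $\mathcal F(\Sigma)$ is the chain of subspaces $\operatorname{span}(y_1,\dots,y_j)$, $j<r$. The *graded sketch* is

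$$\mathcal G_n(\Sigma)=\sum_{j=1}^r e^{a_j}y_jy_j^\top,$$

where the $a_j$ are independent and uniform on $[-2jn,-(2j-1)n]$.

The graded sketch is a linear sketch: it is equivalent to reweighting the rows of $Y$ and then applying a secret uniform rotation.

**Theorem 2.1.** Fix $r\ge2$.

1. $\mathcal F$ is a post-processing of every equivariant mechanism. Its privacy profile and Rényi divergences are therefore lower bounds for the whole class.
2. As $n\to\infty$, the profile of $\mathcal G_n$ converges to that of $\mathcal F$. So does each Rényi divergence of order $\alpha>1$ that is finite for SGMM.
3. At the flag spanned by the rows of an orthogonal matrix $O$, the likelihood ratio of $\mathcal F(\Sigma')$ to $\mathcal F(I)$ is
$$(\det\Sigma')^{-(r-1)/2}\prod_{j=1}^{r-1}\Delta_j(O\Sigma'^{-1}O^\top)^{-1},$$
where $\Delta_j$ is the $j$-th leading principal minor.

**Remark 2.2.** For traceless $H$ and $\eta\to0$, the Kullback–Leibler (KL) divergence of SGMM between inputs $e^{\eta H}$ and $I$ is $\frac b4\eta^2\|H\|_F^2+O(\eta^3)$. For the flag, the same expression holds with $b$ replaced by

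$$b_r=\frac{r(r+1)}{3(r+2)}.$$

SGMM needs $r$ rows to give a nonsingular estimate. The least leakage compatible with such an estimate is about a third of that. □

### 2.2 Privacy with Prescribed Distortion

Let $e^{x_1},\dots,e^{x_r}$ be the eigenvalues of $\Sigma^{-1/2}\mathcal M(\Sigma)\Sigma^{-1/2}$. The *error spectrum* is the empirical distribution of the $x_i$.

**Definition 2.4 (Accuracy).** Let $L>0$, and let $\mathcal K$ be a weakly closed set of probability measures on $[-L,L]$. A sequence $\mathcal M_r$ is *$(L,\mathcal K)$-accurate* if, for each $\zeta>0$, the following holds with probability tending to one, uniformly in $\Sigma$: $\max_i|x_i|\le L+\zeta$, and the error spectrum is within Wasserstein distance $\zeta$ of $\mathcal K$. If $\mathcal K$ contains all probability measures on $[-L,L]$, we say that the sequence has *distortion $L$*.

For a probability measure $\rho$ with density $p$, put

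$$\beta(\rho)=\frac13\Big(1+4\pi^2\int p^3\Big).$$

Put $\beta(\rho)=\infty$ if $\rho$ has no density.

**Definition 2.5 (Shaped mechanism).** Let $g$ be a smooth increasing diffeomorphism of $\mathbb R$. Draw a symmetric matrix $Z$ with density proportional to $\exp(-\frac r4\operatorname{tr}Z^2)$ and an independent $G\sim\mathcal N(0,1)$. Output

$$e^{G/\sqrt r}\,\Sigma^{1/2}\exp(g(Z))\,\Sigma^{1/2}.$$

**Theorem 2.2.** Assume $\beta^*=\inf_{\rho\in\mathcal K}\beta(\rho)<\infty$. Let $H_r$ be symmetric matrices with $r\|H_r\|_F^2$ bounded and $\frac r2\|H_r^\circ\|_F^2\to t^2$, where $t\ge0$. For every $\epsilon\ge0$:

1. Every $(L,\mathcal K)$-accurate equivariant sequence satisfies
$$\liminf_r\delta_{\mathcal M_r}(\epsilon;H_r)\ge\delta^{\rm G}_{t\sqrt{\beta^*}}(\epsilon).$$
2. There is an $(L,\mathcal K)$-accurate sequence of shaped mechanisms, depending only on $(L,\mathcal K)$, whose profile converges to this bound.
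3. Every $(L,\mathcal K)$-accurate sequence, equivariant or not, satisfies
$$\liminf_r\delta_{\mathcal M_r}(\epsilon;H_r)\ge\delta^{\rm G}_{t\sqrt{\beta^*-1/3}}(\epsilon).$$

The rank of $H_r$ is unrestricted, so the theorem covers both rank-one updates and changes in every direction.

**Corollary 2.3.** For distortion $L$,

$$\beta^*=\tfrac13\big(1+\pi^2/L^2\big),$$

and the optimal error spectrum is uniform on $[-L,L]$. If $\mathcal K$ consists of the measures with $\int x^2\,d\rho\le v$, and $L\ge2\sqrt v$, then $\beta^*=\frac13+\frac1v$. This value is attained by $g(z)=\sqrt v\,z$.

**Remark 2.3.** Consider SGMM with $b/r\to\beta>1$. For traceless $H_r$, the central limit theorem gives the limiting profile $\delta^{\rm G}_{t\sqrt\beta}$. Thus $r\beta^*$ counts equivalent Gaussian rows.

The extreme error eigenvalues of SGMM tend to $(1\pm\beta^{-1/2})^2$. After the best rescaling, distortion $L$ therefore requires $\beta\ge\coth^2(L/2)$. Since $\frac23+y^{-2}<\coth^2y<1+y^{-2}$,

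$$\frac{12}{\pi^2}<\frac{\coth^2(L/2)}{(1+\pi^2/L^2)/3}<3.$$

The two bounds are the limits as $L\to0$ and $L\to\infty$. The error spectrum of SGMM has $4\pi^2\int p^3=3\beta-1$, so SGMM is optimal for its own spectrum. Its whole loss comes from the shape of that spectrum. □

The lower bound also holds locally in every dimension, including the small ranks used in LoRA.

**Theorem 2.4.** Let $\mathcal M$ be equivariant with $\|\ln W\|_2\le L$ almost surely. For every $r\ge2$ and every traceless symmetric $H$,

$$\liminf_{\eta\to0}\eta^{-2}\,\mathrm{KL}\big(\mathcal M(e^{\eta H})\,\|\,\mathcal M(I)\big)\ge\frac{b_r}4\Big(1+\frac{\pi^2}{L^2}\Big)\|H\|_F^2.$$

We outline the proof of Theorem 2.2. An attacker evaluates $\operatorname{tr}(H\phi(\ln W))$ for a smooth function $\phi$. This statistic is asymptotically normal, and changing the input shifts it by an amount determined by the error spectrum. The best ratio of shift to standard deviation is $t\sqrt{\beta(\rho)}$. For a shaped mechanism, the log-likelihood ratio is asymptotically a statistic of the same form, so no other attack does better.

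## 3 Application to Federated LoRA Statistics

Suppose clients hold factors $B_i\in\mathbb R^{m\times r}$ clipped to $\|B_i\|_F\le\tau$. A trusted aggregator releases an approximation of

$$\Sigma_D=\sum_iB_i^\top B_i+c^2I.$$

Neighboring datasets differ in one client. SGMM on the stacked factors has this form with $c^2=b\sigma_g^2$, so the ridge $c^2$ measures the total injected noise.

**Theorem 3.1.** Fix $L,\mu>0$ and set

$$c^2=\frac{\tau^2}{\mu}\sqrt{\frac r3\Big(1+\frac{\pi^2}{L^2}\Big)}.$$

There are shaped mechanisms of distortion $L$ whose worst-case client-level profile converges to $\delta^{\rm G}_\mu$. No equivariant sequence of distortion $L$ achieves this profile with a ridge smaller by a fixed factor.

*Proof.* Two positive semidefinite matrices have a nonnegative inner product, so $\|\Sigma_{D'}-\Sigma_D\|_F\le\sqrt2\tau^2$. Hence $\|H\|_F\le(1+o(1))\sqrt2\tau^2/c^2$. Equality holds asymptotically, with traceless $H$, when one client's Gram matrix changes from $\tau^2e_1e_1^\top$ to $\tau^2e_2e_2^\top$ and the others are zero. The worst case is thus $t=\sqrt r\,\tau^2/c^2$. Apply Theorem 2.2 and Corollary 2.3 along subsequences. □

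At the same privacy and distortion, SGMM needs $c^2=\tau^2\sqrt r\coth(L/2)/\mu$. Neither guarantee covers a party that is given the secret randomness in order to de-sketch.

## 4 Numerical Comparison

The table evaluates the limiting formulas. Each entry is the number of equivalent Gaussian rows divided by $r$, so smaller is more private.

| Factor $e^L$ | SGMM | Equivariant optimum | Lower bound for all mechanisms |
|---|---|---|---|
| 1.5 | 25.00 | 20.34 | 20.01 |
| 2 | 9.00 | 7.18 | 6.85 |
| 10 | 1.49 | 0.95 | 0.62 |
| 100 | 1.04 | 0.49 | 0.16 |

At factor 2, the shaped mechanism is within 5% of the lower bound for all mechanisms. For $L>\pi/\sqrt2$, it gives a constant-factor approximation at privacy levels where the SGMM estimate is singular.

## 5 Conclusion

We determined the privacy floor of equivariant mechanisms in every dimension, and their exact privacy–distortion trade-off in high dimension. Three questions remain open. The guarantee for the shaped mechanism is asymptotic, and explicit finite-$r$ accounting would be useful. That mechanism acts on the Gram matrix, so at finite $L$ we have not found the optimum among oblivious linear maps of a tall factor. Finally, without equivariance we locate the optimum only within an additive $r/3$ rows.

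## References

D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. *STOC*, 2023.

G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

Anonymous. Sketched Gaussian mechanism on matrix for private federated LoRA. Under review.

H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. *COLT*, 2022.

J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

X. Chang, Y. Jiang, C. Mostajeran, Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

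J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.

J. Dong, W. Su, L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

H. Furstenberg. A Poisson formula for semi-simple Lie groups. *Ann. of Math.*, 1963.

Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719, 2026.

W. James, C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

O. Lev et al. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.

Q. Li, Z. Chen, A. Banerjee. Sketched Gaussian mechanism for private federated learning. arXiv:2509.08195, 2025.

E. Meckes, M. Meckes. Random matrices with prescribed eigenvalues and expectation values for random quantum states. *Trans. AMS*, 2020.

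J. Mingo, R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.

A. Paterson. *Amenability*. AMS, 1988.

M. Reimherr, K. Bharath, C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

B. Sutherland. Exact results for a quantum many-body problem in one dimension. *Phys. Rev. A*, 1971.

D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.*, 1993.

## A Related Work

**Privacy of sketches.** SGMM extends the vector mechanism of Li et al. (2025). Lev et al. (2025; 2026) sharpen the analysis of Gaussian sketches and give a fast variant. Hu et al. (2026) study the Wishart projections that arise in LoRA. These works analyze specified distributions, whereas we optimize over the distribution.

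**Multiplicative noise for covariances.** The mask of Ashtiani and Liaw (2022), the Gaussian sampling mechanism of Alabi et al. (2023), and the Riemannian Laplace mechanism of Reimherr et al. (2021) are equivariant, so our lower bounds apply to them. Chang et al. (2026) relate curvature to the Rényi privacy of heat diffusion.

**Borrowed ideas.** The flag law and its density are the boundary measure and Poisson kernel of Furstenberg (1963). Theorem 2.1(1) restates their harmonicity as a privacy statement. Dong et al. (2021) connect Fisher information to high-dimensional privacy for additive noise.

The functional $\beta$ is a hyperbolic analogue of the free Fisher information of Voiculescu (1993). Lemma B.2 adapts the one-variable theory in Mingo and Speicher (2017, Chapter 8), including an argument of Belinschi and Bercovici. Lemma B.1(1) is a qualitative form of a theorem of Meckes and Meckes (2020). The use of the triangular group follows James and Stein (1961), and the identities in Appendix B.5 are those of Sutherland (1971).

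## B Privacy Analysis

The orthogonal group acts irreducibly on traceless symmetric matrices, a space of dimension $(r-1)(r+2)/2$. So if $H$ is traceless with Haar-random eigenvectors, then for fixed symmetric $\Psi$,

$$\mathbb E\operatorname{tr}(H\Psi)=0,\qquad \mathbb E[\operatorname{tr}(H\Psi)]^2=2q\|\Psi^\circ\|_F^2,\qquad q=\frac{\|H\|_F^2}{(r-1)(r+2)}.\tag{1}$$

In particular, $\mathbb EH_{ij}^2=q$ for $i\ne j$, and $\mathbb EH_{ii}H_{jj}=2q(\delta_{ij}-1/r)$.

### B.1 Proof of Theorem 2.1

**Part 1.** Apply $\mathcal F$ to the output of $\mathcal M$. At $\Sigma=I$, the resulting flag has an orthogonally invariant law. The orthogonal group acts transitively on flags, so this is the law of $\mathcal F(I)$. Acting by $\Sigma^{1/2}$ shows that $\mathcal F(\mathcal M(\Sigma))$ has the law of $\mathcal F(\Sigma)$ for every $\Sigma$.

**Part 3.** Take $\Sigma=I$, and scale $Y$ to have standard normal entries. Write $Y=CO$, with $C$ lower triangular with positive diagonal and $O$ orthogonal. By Bartlett's decomposition, $O$ is Haar and independent of $C$. The rows of $C$ are independent, and row $j$ has density proportional to $z_j^{r-j}e^{-|z|^2/2}$ on $\{z\in\mathbb R^j:z_j>0\}$. The likelihood ratio of $Y$ is

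$$\ell(Y)=(\det\Sigma')^{-r/2}\exp\big(-\tfrac12\operatorname{tr}Y(\Sigma'^{-1}-I)Y^\top\big).$$

Let $A_j$ be the leading $j\times j$ block of $O\Sigma'^{-1}O^\top$, with determinant $\Delta_j$, and put $\Delta_0=1$. Averaging over row $j$ of $C$ contributes

$$\Delta_j^{-1/2}\big((A_j^{-1})_{jj}\big)^{(r-j)/2}=\Delta_j^{-1/2}(\Delta_{j-1}/\Delta_j)^{(r-j)/2}.$$

Multiplying gives the stated formula for $\bar\ell(O)=\mathbb E_C\,\ell(CO)$. It depends only on the flag, so it is the flag's likelihood ratio.

For $\Sigma'=e^{\eta H}$, we get $\ln\bar\ell=\eta\sum_j\frac{r+1-2j}2(OHO^\top)_{jj}+O(\eta^2)$. Together with (1), this gives Remark 2.2.

**Part 2.** By equivariance we may again take $\Sigma=I$. Diagonalize

$$C^\top\operatorname{diag}(e^a)\,C=V^\top\operatorname{diag}(e^x)\,V,$$

with $x$ decreasing and $V_{jj}\ge0$. Fix $C$, and divide the $j$-th exterior power of the left side by $e^{a_1+\dots+a_j}$. Consecutive $a_i$ differ by at least $n$. So the result converges, uniformly in $a$ and with its first derivatives in $a$, to $(C_{11}\cdots C_{jj})^2$ times the projection onto $e_1\wedge\dots\wedge e_j$. The top eigenvalue of this limit is simple. Hence, uniformly in $a$,

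$$V\to I,\qquad x_j-a_j\to2\ln C_{jj},\qquad \partial x/\partial a\to I.$$

For large $n$, the map $a\mapsto x$ is therefore injective on a cube of side $n$, has Jacobian tending to one, and moves points a bounded distance. It follows that $(C,x)$ is within $o(1)$ in total variation of the independent pair $(C,a)$.

The matrix $U=VO$ is Haar and independent of $(C,a)$. The output $\mathcal G_n$ is a function of $(U,x)$, whose likelihood ratio is $\mathbb E[\ell(CV^\top U)\mid U,x]$.

The variables $\ell(CV^\top U)$ and $\ell(CU)$ have the same fixed integrable law. Their difference tends to zero in probability, and hence in $L^1$. Truncating $\ell$ and using the asymptotic independence above gives

$$\mathbb E\,\big|\mathbb E[\ell(Y)\mid U,x]-\bar\ell(U)\big|\to0.$$

Thus the profile of $(U,x)$ converges to that of the flag. If $\mathbb E\ell^\alpha<\infty$, conditional Jensen makes the $\alpha$-th powers uniformly integrable, so the Rényi divergence converges too. By Part 1 and post-processing, the quantities for $\mathcal G_n$ lie between those of the flag and those of $(U,x)$. □

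### B.2 Two Lemmas

Write $\kappa(x)=\coth(x/2)$, and let $\rho_W$ be the empirical eigenvalue distribution of $\ln W$. For $\phi\in C_c^\infty(\mathbb R)$, define

$$T_\phi(W)=\frac r2\operatorname{tr}\big(H\phi(\ln W)\big),\qquad Q_\rho(\phi)=\frac12\iint(\phi(x)-\phi(y))\,\kappa(x-y)\,d\rho(x)\,d\rho(y).$$

The last integrand extends continuously to the diagonal. Let $K$ be the skew-symmetric matrix with $K_{ij}=\frac12\operatorname{sgn}(i-j)H_{ij}$, so that $\frac12H+K$ is lower triangular. Let $\Lambda=\operatorname{diag}((r+1-2i)/r)$, and note that $\|\Lambda\|_F^2\le r/3$.

**Lemma B.1.** Let $H$ be traceless with Haar-random eigenvectors and $\frac r2\|H\|_F^2\to t^2$. The following hold uniformly over deterministic symmetric $\Psi$ and positive definite $W$ with $\|\Psi\|_2$ and $\|\ln W\|_2$ at most a fixed constant.

1. The characteristic function of $\frac r2\operatorname{tr}(H\Psi)$ at any fixed $\lambda$ is $\exp(-\lambda^2t^2\|\Psi^\circ\|_F^2/(2r))+o(1)$.
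2. Let $\theta\in\{0,1\}$ and $s=I+u(\frac12H+\theta K)+O(\|H\|_F^2)$, with the error in Frobenius norm. Uniformly in $|u|\le1$,
$$T_\phi(sWs^\top)-T_\phi(W)=ut^2\Big(Q_{\rho_W}(\phi)+\frac\theta r\operatorname{tr}\big(\Lambda\phi(\ln W)\big)\Big)+o_P(1).$$

*Proof.* We use the Poincaré inequality on $SO(r)$: a function that is $1$-Lipschitz in Frobenius norm has variance $O(1/r)$ (Anderson et al., 2010, Section 4.4). A quadratic form in $H$ with operator norm $O(r)$ is $O(r\|H\|_F^2)=O(1)$-Lipschitz in the eigenvectors of $H$. Every such form therefore has variance $O(1/r)$.

For (1), take $\Psi=\operatorname{diag}(\psi_i)$ and $T=\frac r2\sum_i\psi_iH_{ii}$. Let $\partial_{ij}$ differentiate along rotations of the $(i,j)$ plane. Then

$$\partial_{ij}T=r(\psi_i-\psi_j)H_{ij},\qquad\sum_{i<j}\partial_{ij}^2T=-2rT.$$

Integration by parts gives

$$\frac d{d\lambda}\mathbb Ee^{i\lambda T}=-\lambda\,\mathbb E[\Gamma e^{i\lambda T}],\qquad\Gamma=\frac r2\sum_{i<j}(\psi_i-\psi_j)^2H_{ij}^2.$$

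The form $\Gamma$ has variance $O(1/r)$, and its mean is $t^2\|\Psi^\circ\|_F^2/r+o(1)$ by (1). Solving the differential equation proves the claim.

For (2), note that

$$sWs^\top-W=\tfrac u2(HW+WH)+u\theta[K,W]+O(\|H\|_F^2).$$

For a smooth compactly supported function of a symmetric matrix, the first-order Taylor remainder at an increment $E$ is $O(\|E\|_F^2)$, uniformly in dimension. This follows from Fourier inversion and Duhamel's formula. The remainders thus contribute $O(r\|H\|_F^3)=o(1)$ to $T_\phi$.

Let $\tilde H$ be $H$ in an eigenbasis of $W$, whose eigenvalues are $e^{x_i}$. The divided-difference formula for derivatives of matrix functions gives the linear term

$$\frac{ur}4\sum_{i,j}(\phi(x_i)-\phi(x_j))\kappa(x_i-x_j)\tilde H_{ij}^2+\frac{u\theta r}2\operatorname{tr}\big([H,K]\phi(\ln W)\big).$$

Both quadratic forms concentrate. By (1), the first has mean $ut^2Q_{\rho_W}(\phi)+o(1)$. For the second, sign symmetry shows that $\mathbb E[H,K]$ is diagonal. Its $i$-th entry is $q\sum_j\operatorname{sgn}(j-i)=qr\Lambda_{ii}$, which gives the remaining term. □

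**Lemma B.2.** Let $\rho$ be a compactly supported probability measure.

1. If $0<\beta_0<\beta(\rho)$, then some $\phi\in C_c^\infty$ satisfies $\int\phi^2d\rho<\beta_0<Q_\rho(\phi)$.
2. Suppose $\rho$ has a Hölder continuous density, and let $\chi(x)=\mathrm{p.v.}\int\kappa(x-y)\,d\rho(y)$. Then $Q_\rho(\phi)=\int\phi\chi\,d\rho$ for smooth $\phi$, $\int\chi\,d\rho=0$, and $\int\chi^2d\rho=\beta(\rho)$.

*Proof.* Let $m(z)=\int\kappa(z-y)\,d\rho(y)$. For $0<h<\pi$, write $m(x+ih)=u(x)-iv(x)$. Then $v=P_h*\rho$, where

$$P_h(x)=\frac{\sin h}{\cosh x-\cos h}>0,\qquad\int P_h=2(\pi-h).$$

The function $m$ is real on $\operatorname{Im}z=\pi$ and tends to $\pm1$ as $\operatorname{Re}z\to\pm\infty$. Integrate $m^3$ around the strip $h\le\operatorname{Im}z\le\pi$ and take imaginary parts. This gives

$$3\int u^2v=2(\pi-h)+\int v^3.\tag{2}$$

Suppose no $\phi$ as in (1) exists. By scaling, $|Q_\rho(\phi)|\le\sqrt{\beta_0}\,\|\phi\|_{L^2(\rho)}$ for all $\phi$. Hence $Q_\rho(\phi)=\int\phi\chi\,d\rho$ for some real $\chi$ with $\int\chi^2d\rho\le\beta_0$. Apply this to the real and imaginary parts of $\kappa(z-\cdot)$, using

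$$(\kappa(z-x)-\kappa(z-y))\,\kappa(x-y)=\kappa(z-x)\kappa(z-y)-1.$$

We obtain $m(z)^2-1=2\int\kappa(z-x)\chi(x)\,d\rho(x)$, whose imaginary part reads $uv=P_h*(\chi\rho)$. Cauchy–Schwarz gives $u^2v\le P_h*(\chi^2\rho)$. With (2), this yields

$$\beta_0\ge\frac13+\frac1{6(\pi-h)}\int v^3.$$

As $h\to0$, the functions $v/(2\pi)$ converge weakly to $\rho$ and stay bounded in $L^3$. So $\rho$ has a density in $L^3$, and $\beta(\rho)\le\beta_0$ by lower semicontinuity. This is a contradiction.

For (2), symmetrizing the principal value gives the formula for $Q_\rho$, and a constant $\phi$ gives $\int\chi\,d\rho=0$. By the Plemelj formulas, $u\to\chi$ and $v\to2\pi p$ boundedly, and $v$ decays exponentially, uniformly in $h$. Let $h\to0$ in (2). □

### B.3 Proof of Theorem 2.2, Parts 1 and 3

Assume $t>0$, since otherwise there is nothing to prove. Put $\theta=0$ for Part 1 and $\theta=1$ for Part 3. Write $\delta_r=\delta_{\mathcal M_r}(\epsilon;H_r)$.

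**Reduction.** We first construct a random matrix $W$ whose spectrum satisfies the accuracy condition, with the following property. For every orthogonal conjugate $H$ of $H_r$, there is $s=s(H)$ with $ss^\top=e^H$ such that all tests $0\le\varphi\le1$ satisfy

$$\mathbb E\varphi(sWs^\top)\le e^\epsilon\,\mathbb E\varphi(W)+\delta_r+o(1),\tag{3}$$

uniformly in $H$ and $\varphi$.

In Part 1, take $W=\mathcal M_r(I)$ and $s=e^{H/2}$.

In Part 3, let $s$ be the lower Cholesky factor of $e^H$. The group of lower triangular matrices with positive diagonal is solvable, hence amenable. Reiter's condition (Paterson, 1988) then states that, for any compact set $S$ in the group and any $\zeta>0$, some random element $C$ satisfies $\mathrm{TV}(C,Cs)\le\zeta$ for all $s\in S$. Apply it to the set of all our $s$, with $\zeta=1/r$, and put

$$W=C^{-1}\mathcal M_r(CC^\top)C^{-\top}.$$

Replacing $C$ by $Cs$ shows that $sWs^\top$ is within $1/r$ in total variation of $C^{-1}\mathcal M_r(Ce^HC^\top)C^{-\top}$. Privacy, applied conditionally on $C$, gives (3).

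In both cases, multiply $W$ by an independent scalar $e^{G/\sqrt r}$, with $G$ standard normal. This preserves accuracy and (3). Since $\operatorname{tr}H/r=O(1/r)$, replacing $H$ by $H^\circ$ now changes the law of $sWs^\top$ by $o(1)$ in total variation. So we may assume that $H$ is traceless.

We also have $s=I+\frac12H+\theta K+O(\|H\|_F^2)$. For the Cholesky factor $s=I+X$, this follows by taking lower triangular parts in $X+X^\top=e^H-I-XX^\top$. Continuity along the segment from $0$ to $H$ first gives $\|X\|_F=O(\|H\|_F)$.

Finally, give $H$ Haar-random eigenvectors, independent of $W$ and known to the attacker. Inequality (3) survives this averaging.

**The attack.** Fix $\beta_0$ with $\frac13<\beta_0<\beta^*$. Among probability measures on $[-L-1,L+1]$, the sets

$$\Big\{\rho:\int\phi^2d\rho<\beta_0<Q_\rho(\phi)\Big\}$$

are weakly open. By Lemma B.2 they cover the compact set $\mathcal K$. Choose a finite subcover and a subordinate continuous partition of unity on a neighborhood of $\mathcal K$.

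On observing $W$, the attacker selects $\phi$ with the probabilities given by this partition at $\rho_W$. The selection fails with probability $o(1)$. The attacker then computes

$$\Psi=\phi(\ln W)+\theta\Lambda,\qquad d=\tfrac1r\operatorname{tr}(\Lambda\phi(\ln W)),\qquad v=\tfrac1r\|\Psi^\circ\|_F^2,\qquad\bar v=\beta_0+\theta\big(2d+\tfrac13\big).$$

Here $v\le\bar v$. Since $|d|\le\sqrt{\beta_0/3}$, we also have $\bar v\ge(\sqrt{\beta_0}-\theta/\sqrt3)^2>0$. With an independent $G'\sim\mathcal N(0,1)$, the test statistic is

$$S(W)=\bar v^{-1/2}\Big(\frac r{2t}\operatorname{tr}(H\Psi)+\sqrt{\bar v-v}\;G'\Big).$$

By Lemma B.1(1), applied conditionally on $W$ and $\phi$, $S(W)$ converges in law to $\mathcal N(0,1)$.

Passing from $W$ to $sWs^\top$ changes the log-eigenvalues, $v$ and $\bar v$ by $o_P(1)$. We can therefore couple the two runs so that they use the same $G'$ and, with probability tending to one, the same $\phi$. Lemma B.1(2) gives

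$$S(sWs^\top)-S(W)\ge t\,\frac{\beta_0+\theta d}{\sqrt{\bar v}}-o_P(1).$$

By the arithmetic–geometric mean inequality,

$$\beta_0+\theta d=\tfrac12\big(\bar v+\beta_0-\tfrac\theta3\big)\ge\sqrt{\bar v\,(\beta_0-\theta/3)}.$$

The shift is thus at least $\mu-o_P(1)$, where $\mu=t\sqrt{\beta_0-\theta/3}$. Using the test $\{S>\epsilon/\mu+\mu/2\}$ in (3) yields $\liminf\delta_r\ge\delta_\mu^{\rm G}(\epsilon)$. Let $\beta_0\uparrow\beta^*$. □

### B.4 Proof of Theorem 2.2, Part 2

**A fixed shape.** Fix $g$, and put $h=g^{-1}$ and $W=\exp(g(Z))$. The empirical spectrum of $Z$ converges to the semicircle law on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$ (Anderson et al., 2010). Let $\rho$ be the image of this law under $g$. We show that the profile converges to $\delta^{\rm G}_{t\sqrt{\beta(\rho)}}$.

As in Appendix B.3, the scalar $e^{G/\sqrt r}$ lets us assume that $H$ is traceless. For an upper bound we may then omit the scalar, since it is a post-processing. Part 1 supplies the matching lower bound. By invariance, we may give $H$ independent Haar eigenvectors.

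The measure $(\det W)^{-(r+1)/2}dW$ is invariant under $W\mapsto AWA^\top$. In the log-eigenvalues $x_i$, it has density proportional to $\prod_{i<j}|\sinh\frac{x_i-x_j}2|$. The eigenvalues of $Z$ have density proportional to $e^{-r\sum z_i^2/4}\prod_{i<j}|z_i-z_j|$. Hence the density $f$ of $W$ with respect to the invariant measure satisfies

$$\ln f=\text{const}-\frac r4\sum_ih(x_i)^2+\sum_i\ln h'(x_i)+\sum_{i<j}w(x_i,x_j),\qquad w(x,y)=\ln\frac{h(x)-h(y)}{\sinh\frac{x-y}2}.$$

The function $w$ is smooth on $\mathbb R^2$. Differentiating gives $\partial_i\ln f=-\frac r2\phi_W(x_i)$, where

$$\phi_W(x)=h(x)h'(x)-2\int\partial_1w(x,y)\,d\rho_W(y)-\frac{h''(x)}{rh'(x)}.$$

Put $W_u=e^{-uH/2}We^{-uH/2}$. The log-likelihood ratio of input $e^H$ to input $I$ is

$$\ln f(W_1)-\ln f(W_0)=\int_0^1T_{\phi_{W_u}}(W_u)\,du.\tag{4}$$

With probability tending to one, the spectra of all $\ln W_u$ lie in a fixed compact interval $J$. Moreover $\rho_{W_u}\to\rho$ in probability, uniformly in $u$. So $\phi_{W_u}$ converges in $C^2(J)$, in the same sense, to the smooth function

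$$\chi(x)=h(x)h'(x)-\int\Big[\frac{2h'(x)}{h(x)-h(y)}-\kappa(x-y)\Big]d\rho(y).$$

For the semicircle law, the principal value of $\int(z-z')^{-1}$ is $z/2$ on $[-2,2]$. On the support of $\rho$, the function $\chi$ therefore agrees with the one in Lemma B.2(2).

To replace $\phi_{W_u}$ by $\chi$ in (4), it suffices to show that

$$\sup\{|T_\phi(W_u)|:\ \|\phi\|_{C^2(J)}\le1,\ 0\le u\le1\}=O_P(1).$$

For $u=0$, extend $\phi$ to a periodic function with bounded $C^2$ norm. Its Fourier coefficients are $O((1+n^2)^{-1})$, and by (1) the statistic of each Fourier mode has a uniformly bounded second moment. For other $u$, recall that Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. This gives $|T_\phi(W_u)-T_\phi(W)|=O(r\|H\|_F^2)=O(1)$.

Lemmas B.1 and B.2(2) now show that (4) equals

$$T_\chi(W)-\tfrac12t^2Q_\rho(\chi)+o_P(1),$$

and that it converges in law to $\mathcal N(-\mu^2/2,\mu^2)$ with $\mu^2=t^2\beta(\rho)$. A likelihood ratio $\ell$ has profile $1-\mathbb E\min(\ell,e^\epsilon)$, so the profile converges to $\delta^{\rm G}_\mu(\epsilon)$.

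**Approaching the infimum.** Any probability density in $L^3[-L,L]$ can be approximated in $L^3$ by $(1-\zeta)p_1+\zeta p_2$. Here $p_1\in C_c^\infty(-L,L)$ is a probability density, $p_2$ is the semicircle density on $[-L,L]$, and $\zeta>0$ is small.

Let $\tilde F$ be the distribution function of this mixture and $F$ that of the semicircle law on $[-2,2]$. Set $h=F^{-1}\circ\tilde F$. In the interior, $h$ is smooth with $h'>0$. Near $-L$ we have $F(h(x))=\zeta F(2x/L)$, and $F^{2/3}$ extends analytically across $-2$ with positive derivative. The other endpoint is symmetric. So $h$ extends to a smooth increasing diffeomorphism of $\mathbb R$.

We thus obtain shapes $g_n$ whose limiting spectra lie in $[-L,L]$, approach $\mathcal K$, and have $\beta\to\beta^*$. For each $n$, the convergence above holds along every admissible sequence $H_r$. It is therefore uniform over $r\|H\|_F^2\le n$, and by monotonicity also over $\epsilon\le n$. Let $n=n(r)$ grow sufficiently slowly. □

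### B.5 Proofs of Corollary 2.3 and Theorem 2.4

**Corollary 2.3.** Jensen's inequality gives $\int p^3\ge(2L)^{-2}$, with equality for the uniform density.

For the second claim, let $p_v=\sqrt{(4v-x^2)_+}/(2\pi v)$. If $\int x^2p\le v$, then

$$\int p_v^2\,p\ge\frac{3}{4\pi^2v}=\int p_v^3.$$

Integrating the inequality $p^3\ge p_v^3+3p_v^2(p-p_v)$ shows that $p_v$ is optimal. It is the limiting spectrum for $g(z)=\sqrt v\,z$. □

**Theorem 2.4.** Fix $0<\omega<\pi/L$, and let $k(x)=\coth\frac x2-\omega\cot\frac{\omega x}2$. This odd function is analytic near $[-2L,2L]$, and

$$2k'(x)=\omega^2\csc^2\tfrac{\omega x}2-\operatorname{csch}^2\tfrac x2\ge0.$$

Let $x_i$ be the log-eigenvalues of $W$, and let $\tilde H$ be $H$ in an eigenbasis of $W$. Define

$$\phi_i=\sum_{j\ne i}k(x_i-x_j),\qquad S(W)=\sum_i\phi_i\tilde H_{ii}.$$

The function $S$ is smooth near the compact support of $W$, since it equals $\operatorname{tr}[(H\otimes I)\,k(\ln W\otimes I-I\otimes\ln W)]$. As $\sum_i\phi_i=0$, equation (1) gives $\mathbb ES=0$ and $\mathbb ES^2=2q\,\mathbb E|\phi|^2$.

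For distinct $x_i$, write $\phi=A-B$, where

$$A_i=\sum_{j\ne i}\coth\frac{x_i-x_j}2,\qquad B_i=\omega\sum_{j\ne i}\cot\frac{\omega(x_i-x_j)}2.$$

By the addition formulas, each unordered triple of indices contributes $2$ to $|A|^2$ and $-2\omega^2$ to $|B|^2$. Each ordered pair contributes $1+\omega^2-2k'(x_i-x_j)$ to $|A|^2-|B|^2$. Put

$$N=\tfrac13(1+\omega^2)r(r^2-1),\qquad P=\sum_{i\ne j}k'(x_i-x_j)\ge0.$$

Then $|A|^2-|B|^2=N-2P$, and so $\langle\phi,A\rangle=\frac12(|\phi|^2+N)-P$.

The derivative of $S(e^{\eta H/2}We^{\eta H/2})$ at $\eta=0$ is

$$\frac12\sum_{i\ne j}(\phi_i-\phi_j)\kappa(x_i-x_j)\tilde H_{ij}^2+\sum_{i,j}\frac{\partial\phi_i}{\partial x_j}\tilde H_{ii}\tilde H_{jj}.$$

We have $\sum_j\partial\phi_i/\partial x_j=0$. By (1), the average of this derivative over the eigenvectors is

$$q(\langle\phi,A\rangle+2P)\ge\tfrac q2(|\phi|^2+N).$$

The inequality extends to repeated eigenvalues by continuity.

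Apply the Donsker–Varadhan inequality with test function $\eta S/2$. The KL divergence is at least

$$\frac{\eta^2q}4\big(\mathbb E|\phi|^2+N\big)-\frac{\eta^2}8\mathbb ES^2+O(\eta^3)=\frac{\eta^2qN}4+O(\eta^3).$$

Finally, $qN=b_r(1+\omega^2)\|H\|_F^2$. Let $\omega\uparrow\pi/L$. □
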